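# A tight Ω(φT⁵) bound for the backward geometric lot-sizing algorithm with random capacities of bounded ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacitated lot-sizing problem with linear costs can be solved by a backward recursion on piecewise linear functions. Van den Heuvel and Wagelmans (2003) gave an instance on which this recursion needs exponentially many line segments. We determine how far their example can be strengthened. Its number of line segments is within a factor 4 of the maximum, and no exponential example survives moderate noise in the capacities. Let the $T$ capacities be independent, with values in $[1,2]$ and densities at most $\phi$, and let all other data be fixed. For $1\le\phi\le2^{\lfloor T/32\rfloor}$ we construct instances on which the backward algorithm takes expected time $\Omega(\phi T^5)$. We also prove that $O(\phi T^5)$ always suffices. Without production and holding costs, the tight bound in the same model is $\Theta(\phi T^4)$ for the backward algorithm and $\Theta(\phi T^3)$ for the forward algorithm of Chen et al. (1994).

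*Keywords:* Production; Capacitated lot-sizing problem; Lower bounds; Smoothed analysis

## 1 Introduction

In the capacitated lot-sizing problem (CLSP), known demands for one item must be met on time over $T$ periods. Every period has a production capacity, a setup cost and linear production and holding costs. The objective is to minimize total cost. The problem is NP-hard (Florian et al. (1980), Bitran and Yanasse (1982)). Following the latter authors, we describe a class by the patterns of its setup costs, holding costs, production costs and capacities. The letters Z, NI, ND and G mean zero, non-increasing, non-decreasing and general.

Chen et al. (1994) solve the CLSP by a forward recursion that stores each minimum cost function as a list of line segments. They report that it is fast even on NP-hard classes. Van den Heuvel and Wagelmans (2003) derive the backward version and specialize it to the NI/G/NI/ND problem. They also construct an NI/Z/Z/NI instance on which the general backward algorithm takes exponential time. The forward algorithm solves that instance in linear time, but has exponential instances of its own. This raises three questions. Can the example be made larger? How much of it can remain if the capacities cannot be tuned precisely? Is one direction then better than the other?

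We study the last two questions by smoothed analysis (Spielman and Teng (2004)). The closest earlier results concern the knapsack algorithm of Nemhauser and Ullmann (1969), which lists the Pareto-optimal item sets. Suppose that $n$ items have independent profits in $[0,1]$ with densities at most $\phi$. Beier and Vöcking (2004) showed that the expected length of the list is polynomial. Beier et al. (2007) proved the bound $O(\phi n^2)$, and Brunsch et al. (2014) showed that it is tight. The upper bound requires one of the two criteria to be independent of the noise. It does not carry over to the CLSP, where the cost of a set of production periods depends on the capacities and on the quantity produced. We know of no earlier analysis of either lot-sizing algorithm with random capacities.

The answer differs from that for the knapsack problem. Let the capacities be independent, with values in $[1,2]$ and densities at most $\phi$, where $1\le \phi\le2^{\lfloor T/32\rfloor}$. Suppose that the unit costs, with holding costs included, take at most $m$ values. We show that the largest possible expected running time of the backward algorithm is $\Theta(\phi mT^4)$. For $m=T$ this is $\Theta(\phi T^5)$, a factor $T^2$ more than for the knapsack algorithm. For $m=1$ the forward algorithm needs only $\Theta(\phi T^3)$. Our upper bounds remain polynomial for capacities in $[0,1]$, with one more factor $T$, but we do not claim that they are tight there.

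Section 2 describes the algorithms and section 3 treats fixed capacities. Section 4 contains the lower bound for random capacities. Section 5 gives the matching upper bound and compares the two directions. Section 6 concludes.

## 2 The geometric algorithms

### 2.1 Problem description

Period $t$ has demand $d_t$, capacity $c_t$, setup cost $K_t$ and unit cost $p_t$, all non-negative. As usual, we eliminate the holding costs $h_t$ by adding $h_t+\dots+h_T$ to the production cost of period $t$. Throughout, $p_t$ denotes the resulting unit cost, and $m$ is an upper bound on the number of distinct values among $p_1,\dots,p_T$.

For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$. Let $D_t=d_1+\dots+d_t$ and $C_t=c_1+\dots+c_t$. The cost of a production vector $x$ with support $S=\{t:x_t>0\}$ is $K(S)+\sum_tp_tx_t$. The CLSP asks for a cheapest $x$ with

$$0\le x_t\le c_t,\qquad x_1+\dots+x_t\ge D_t\quad(t=1,\dots,T),\qquad x_1+\dots+x_T=D_T.$$

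### 2.2 The minimum cost functions

Both algorithms fit the following description. Iteration $t$ concerns a set $N$ of $n$ consecutive periods, with subsets $J_1\subset\dots\subset J_n=N$. Put $\beta_k=d(N\setminus J_k)$.

In the backward algorithm, $N=\{t,\dots,T\}$ and $J_k$ consists of the first $k$ periods of $N$. The demand constraints are

$$x(N\setminus J_k)\le\beta_k,\qquad k=1,\dots,n. \tag{1}$$

In the forward algorithm, $N=\{1,\dots,t\}$ and $J_k$ consists of the last $k$ periods of $N$. The demand constraints are

$$x(N\setminus J_k)\ge\beta_k,\qquad k=1,\dots,n. \tag{2}$$

A *plan for level* $R$ is a vector $x\in\mathbb R^N$ with $0\le x\le c$ and $x(N)=R$ that satisfies (1) or (2), respectively. Let $V_t(R)$ be the least cost of such a plan, or $\infty$ if there is none. This function is finite on a closed interval. It is the minimum of finitely many parametric linear programs, one for each set of setups, so it is piecewise linear and lower semicontinuous. In the backward case it is non-decreasing for $R\ge0$, since plans can be scaled down.

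The backward algorithm stores $F_t(X)=V_t(D_T-X)$ for $D_{t-1}\le X\le\min\{C_{t-1},D_T\}$. The forward algorithm stores $V_t(R)$ for $D_t\le R\le\min\{C_t,D_T\}$. If $V$ is the function of the preceding iteration, then on the stored interval

$$V_t(R)=\min\Big\{V(R),\ K_t+p_tR+\min_{R-c_t\le Y\le R}\big(V(Y)-p_tY\big)\Big\}. \tag{3}$$

A *line segment* of a function is a maximal open interval on which it is finite and affine. The inner minimum in (3) is attained at an end of the window or at an endpoint of a line segment of $V$. The minimum over the latter points is a sliding-window minimum over a sorted list. Hence an iteration takes a number of arithmetic operations linear in the number of line segments of $V$. The running time is therefore proportional to $T$ plus the total number of stored line segments.

### 2.3 Critical levels

We need a tie-breaking rule that does not depend on the capacities. The *rank* of a plan with support $S$ is the pair formed by its cost and $\sum_{i\in S}2^i$. Ranks are compared lexicographically, and a plan of least rank is called *best*. All best plans for level $R$ have the same support, which we denote by $S(R)$. A level $R$ is *critical* if

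$$R=\beta_k+c\big(S(R)\cap J_k\big)\quad\text{for some }k. \tag{4}$$

There are finitely many critical levels. The next lemma uses the regeneration points familiar from Florian and Klein (1971).

**Lemma 1** *In either algorithm, $V_t$ is concave on every open interval of its domain that contains no critical level. Each of its slopes is the unit cost of a period with positive capacity. In particular, such an interval meets at most $m$ line segments.*

**Proof** Let $x$ be a best plan for a level $R$ in the interval. Let $k$ be the least index with $x(N\setminus J_k)=\beta_k$. It exists, because equality holds for $k=n$. Since $R$ is not critical, some $j\in J_k$ has $0<x_j<c_j$. The variable $x_j$ occurs only in demand constraints with index below $k$, and these are slack. So we may change $x_j$ slightly in either direction, which gives

$$V_t(R+\varepsilon)\le V_t(R)+p_j\varepsilon\qquad\text{for all small }|\varepsilon|.$$

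Together with lower semicontinuity, this shows that $V_t$ is continuous at $R$, with left slope at least $p_j$ and right slope at most $p_j$. Concavity follows. If $R$ lies in a line segment, both slopes equal $p_j$. □

## 3 The number of line segments for fixed capacities

In the example of Van den Heuvel and Wagelmans (2003), the function $F_t$ has $2^{n-1}$ line segments for $t\ge2$, where $n=T-t+1$. (They also count one isolated point.) This is within a factor 4 of the maximum.

**Proposition 2** *In every instance, $F_t$ has at most $2^{n+1}-n-2$ line segments.*

**Proof** Order the periods of $N$ by unit cost, $q_1\le\dots\le q_n$. Let $V^j$ be the backward function when all but the first $j$ periods in this order have capacity zero. Let $L_j$ be its number of line segments. As $L_0=0$, it suffices to prove $L_j\le L_{j-1}+2^j-1$. By Lemma 1, all slopes of $V^j$ are at most $q_j$.

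By (1) and (4), a critical level $R$ is the largest level attainable using only the periods in $S(R)$. The largest attainable levels of the $2^j$ possible sets include both ends of the domain of $V^j$. So they cut the domain into at most $2^j-1$ intervals. By concavity, each interval meets at most one line segment of slope $q_j$.

On a line segment of smaller slope, no optimal plan uses the $j$th period. Otherwise, reducing its production would show that the slope is at least $q_j$. Such a segment therefore lies in a segment $I$ of $V^{j-1}$ with the same slope.

On $I$ the difference $V^j-V^{j-1}$ is non-decreasing: each of its pieces is zero or has positive slope, and its jumps are upward. Its zeros thus form an interval. Hence $I$ contains at most one segment of $V^j$ with slope below $q_j$, and there are at most $L_{j-1}$ such segments in total. □

## 4 A G/Z/NI/G problem with random capacities that requires Ω(φT⁵) time

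From now on, costs and demands are fixed and the capacities are independent random variables with densities at most $\phi$.

Our instance starts from a knapsack problem whose cost function has $\Omega(\phi T^2)$ steps in expectation. A block of later periods turns every step into a staircase of $\Omega(T)$ small steps. A block of earlier periods then turns every small step into a concave function with $m$ pieces. These two blocks produce such small quantities that their capacities play no role.

### 4.1 The knapsack block

Consider items with weights $w_i$ and values $v_i$. We call an item set *efficient* if every set of smaller weight has smaller value.

**Lemma 3** *Let $s\ge1$ be an integer and let $1\le\phi\le2^s$. There are $M\le6s$ items with the following properties.*

1. *The weights are fixed positive integers, and distinct sets have distinct weights.*
2. *The values are independent, each uniform on a subinterval of $[1,2]$ of length $1/\phi$.*
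3. *The expected number of non-empty efficient sets is at least $\phi s^2/32$.*

For values in $[0,1]$, a bound of this order is due to Brunsch et al. (2014). We need values of bounded ratio, and we prove the lemma in the appendix.

### 4.2 The instance

Let $T\ge32$, $s=\lfloor T/32\rfloor$, $1\le\phi\le2^s$ and $1\le m\le s$. Take the items of Lemma 3.

Call the values *separated* if $|v(S)-v(S')|>(s+1)\eta$ for all item sets $S\ne S'$. The probability of this tends to 1 as $\eta\downarrow0$. Fix $0<\eta\le1/s$ so that separation fails with probability at most $2^{-M}/64$. Let $Z$ be the number of non-empty efficient sets if the values are separated, and let $Z=0$ otherwise. Then

$$\mathbb E[Z]\ge\frac{\phi s^2}{32}-\frac1{64}\ge\frac{\phi s^2}{64}. \tag{5}$$

Put $a_j=1+j(j-1)/2$ for $j=1,\dots,m$. The horizon consists of four blocks, listed in chronological order. Holding costs are zero.

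| Block | Number of periods | Demand per period | Setup cost | Unit cost |
|---|---|---|---|---|
| 1 | $T-(m-1)-M-s$ | $0$ | $W+1$ | $(m-1)P$ |
| 2 | $m-1$ | $0$ | $a_j$ in its $j$th period | $(m-j)P$ |
| 3 | $M$ | $2$ | $(s+1)a_mw_i$ in its $i$th period | $0$ |
| 4 | $s$ | $\eta$ | $la_m$ in its $l$th period from the end | $0$ |

Here $W$ is the sum of the setup costs in blocks 3 and 4, and $P=W/\eta$. The $i$th period of block 3 has capacity $v_i$. All other capacities are uniform on $[1,1+1/\phi]$.

Block 1 has at least $24s$ periods, and $D_T=2M+s\eta\le13s$. So the instance is always feasible. Moreover, for $13s<t\le24s$ the backward algorithm stores $V_t$ on all of $[0,D_T]$.

**Proposition 4** *For $13s<t\le24s$, the function $F_t$ has at least $msZ$ line segments.*

**Proof** We may assume that the values are separated. We add the blocks in backward order.

Suppose that block 4 produces $y>0$ units and that its first production period is the $l$th from the end. Then (1) gives $y\le l\eta$. Conversely, that period alone can produce any $y\le l\eta\le1$. So producing $y\in[0,s\eta]$ in block 4 costs $a_m\lceil y/\eta\rceil$.

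In block 3 every demand is at least the capacity, so (1) imposes no further restriction there. The least cost of producing $R\ge0$ units in blocks 3 and 4 is therefore

$$U(R)=a_m\min\{(s+1)w(S)+l:\ v(S)+l\eta\ge R,\ \ l\in\{0,\dots,s\}\}.$$

Where $U$ is finite, it is at most $W$.

Let $S$ be non-empty and efficient. By separation, a lighter set $S'$ has $v(S')+s\eta<v(S)-\eta$. A heavier set has $(s+1)w(S')>(s+1)w(S)+s$. Hence, for $l=0,\dots,s$,

$$U(R)=a_m\big((s+1)w(S)+l\big)\quad\text{if }\ v(S)+(l-1)\eta<R\le v(S)+l\eta. \tag{6}$$

Now fix $l\in\{0,\dots,s-1\}$ and put $R_0=v(S)+l\eta$. Consider a level $R=R_0+y$ with $0<y<\eta$. We have $R\le D_T$, so the remaining constraints in (1) hold automatically. Since $V_t(R)\le U(R)\le W$, block 1 is not used. Let $z$ be the total production in block 2. There are three cases.

- If $z<y$, the cost is at least $U(R_0)+a_m$ by (6). This is attained for $z=0$.
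- If $y\le z\le\eta$, blocks 3 and 4 cost at least $U(R_0)$ by (6). Block 2 costs at least $a_j+(m-j)Py$, where $j$ is its production period with the lowest unit cost. Both bounds are attained by producing exactly $y$ in period $j$.
- If $z>\eta$, the cost exceeds $P\eta=W$, so the plan is not optimal.

It follows that

$$V_t(R_0+y)=U(R_0)+\min_{1\le j\le m}\{a_j+(m-j)Py\},\qquad0<y<\eta. \tag{7}$$

In (7), line $j+1$ minus line $j$ equals $j-Py$. So line $j$ is the lowest when $j-1<Py<j$. Since $P\eta=W\ge a_m\ge m$, all $m$ lines appear.

By separation, the $sZ$ intervals $(R_0,R_0+\eta)$ are disjoint. The function jumps at each $R_0$, because $V_t(R_0)\le U(R_0)$ while the right limit is $U(R_0)+1$. Thus no line segment meets two of these intervals. □

Combining (5) with Proposition 4 for $11s$ values of $t$ gives the lower bound.

**Theorem 5** *Let $T\ge32$, $s=\lfloor T/32\rfloor$, $1\le\phi\le2^s$ and $1\le m\le s$. There is a G/Z/NI/G instance with $m$ distinct unit costs and independent capacities, each uniform on a subinterval of $[1,2]$ of length $1/\phi$, on which the backward algorithm stores at least $\phi ms^4/6$ line segments in expectation.*

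## 5 Time complexity for random capacities

### 5.1 The upper bound

Let the capacities take values in $[c_{\min},c_{\max}]$. Put $\rho=\min\{T,c_{\max}/c_{\min}\}$, with $\rho=T$ if $c_{\min}=0$. By Lemma 1 it is enough to count critical levels.

Fix an iteration of either algorithm and an index $k$. Call a non-empty set $A\subseteq J_k$ *active* if the level $R=\beta_k+c(A)$ has a plan and $S(R)\cap J_k=A$.

As in Beier and Vöcking (2006) and Beier et al. (2007), we fix all random numbers but one and compare with the best solution that avoids the remaining item. Here this comparison need not identify a single candidate set. We choose the item so that the candidates are nested.

**Lemma 6** *The expected number of active subsets of $J_k$ is at most $\phi\rho\,c_{\max}k^2$.*

**Proof** Let $r_i(c,R)$ be the least rank of a plan for level $R$ with $x_i=0$, or $\infty$ if there is no such plan. This quantity does not depend on $c_i$.

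Let $A$ be active at level $R$. Its *witness* is the period $i\in A$ that minimizes $r_i(c,R)$, with ties broken by index. Every best plan uses period $i$, so the rank of a best plan is strictly smaller than $r_i(c,R)$.

Fix $i\in J_k$ and all capacities except $c_i$. For $i\in A\subseteq J_k$, put

$$z_A(R)=R-\beta_k-c(A\setminus\{i\}).$$

Let $\mathcal A(R)$ consist of those $A$ for which $z_A(R)\in[c_{\min},c_{\max}]$ and which are active with witness $i$ when $c_i=z_A(R)$. For each $A$ we integrate over $c_i$ and substitute $c_i=z_A(R)$. This shows that the conditional expected number of active sets with witness $i$ is at most

$$\phi\int_{\beta_k}^{\beta_k+kc_{\max}}|\mathcal A(R)|\,dR. \tag{8}$$

We claim that $|\mathcal A(R)|\le\rho$. Take distinct $A,A'\in\mathcal A(R)$ with $z_A(R)\le z_{A'}(R)$, and let $c\le c'$ be the two corresponding capacity vectors. Let $x$ be a best plan for level $R$ under $c$. It is also a plan under $c'$. Since $i$ is the witness in both cases,

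$$\operatorname{rank}(x)<r_i(c,R)=r_i(c',R)\le r_l(c',R)\qquad\text{for all }l\in A'.$$

Hence $x_l>0$ for all $l\in A'$, and so $A'\subset A$. It follows that

$$z_{A'}(R)-z_A(R)=c(A\setminus A')\ge c_{\min}.$$

Thus $\mathcal A(R)$ is a chain of non-empty sets and has at most $T$ members. If $c_{\min}>0$, the spacing of the numbers $z_A(R)$ also limits its size to $1+(c_{\max}-c_{\min})/c_{\min}=c_{\max}/c_{\min}$. This proves the claim.

So (8) is at most $\phi\rho\,c_{\max}k$. Taking expectations and summing over the $k$ possible witnesses completes the proof. □

**Theorem 7** *Let the capacities be independent, with values in $[c_{\min},c_{\max}]$ and densities at most $\phi$. Let all other data be fixed, with at most $m$ distinct unit costs. In either algorithm, a minimum cost function on $n$ periods has at most $m(n+1+\phi\rho\,c_{\max}n^3)$ line segments in expectation.*

**Proof** By (4), a critical level equals some $\beta_k$ or arises from an active subset of some $J_k$. By Lemma 6, the expected number of critical levels is at most $n+\phi\rho\,c_{\max}n^3$. Now apply Lemma 1 to the intervals between them. □

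Summing over the iterations, both algorithms take expected time $O(\phi mT^4)$ for capacities in $[1,2]$, and $O(\phi mT^5)$ for capacities in $[0,1]$.

Define the *smoothed running time* on a class of instances as the supremum of the expected running time. The supremum is taken over all fixed costs and demands in the class and over all independent capacities in $[1,2]$ with densities at most $\phi$. We now have our main result.

**Theorem 8** *Let $T\ge32$, $1\le m\le T$ and $1\le\phi\le2^{\lfloor T/32\rfloor}$. On instances with at most $m$ distinct unit costs, the smoothed running time of the backward algorithm is $\Theta(\phi mT^4)$. In particular, it is $\Theta(\phi T^5)$ for the G/G/G/G problem.*

**Proof** The upper bound follows from Theorem 7. For the lower bound, apply Theorem 5 with $\min\{m,s\}$ unit costs, and note that $s\ge T/64$ and $\min\{m,s\}\ge m/64$. □

### 5.2 Comparison with the forward algorithm

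The exponential example of Van den Heuvel and Wagelmans (2003) has no production or holding costs. For such costs, the two directions differ by a factor of order $T$.

**Theorem 9** *Let $T\ge32$ and $1\le\phi\le2^{\lfloor T/32\rfloor}$. For the G/Z/Z/G problem, the smoothed running time is $\Theta(\phi T^4)$ for the backward algorithm and $\Theta(\phi T^3)$ for the forward algorithm.*

**Proof** For $m=1$ the instance of section 4 has zero unit costs. So the first statement follows from Theorems 5 and 7.

For $R\ge D_t$, the forward function $V_t$ is a step function. It is non-decreasing, since surplus production can be removed from the latest lots. Being lower semicontinuous, it is also left-continuous.

Suppose that a best plan at level $R$ has a period with $0<x_j<c_j$. Increasing $x_j$ preserves (2) and costs nothing, so there is no jump at $R$. Every jump inside the stored interval therefore satisfies $R=c(S(R))$, which means that $S(R)$ is active for $k=n$. By Lemma 6, each iteration stores at most $1+4\phi T^2$ line segments in expectation.

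For the lower bound, let $s=\lfloor T/32\rfloor$. Put the items of Lemma 3 in the first $M$ periods, with setup costs $w_i$ and capacities $v_i$. Give all later periods setup cost $1+\sum_iw_i$ and capacities uniform on $[1,1+1/\phi]$. Let the demand be 0 in the first $M+s$ periods and 1 afterwards. The instance is feasible, and $D_T\ge25s\ge\sum_iv_i$.

For $M<t\le M+s$ and $0\le R\le\sum_iv_i$, the stored function is $\min\{w(S):v(S)\ge R\}$. It has a separate line segment for every non-empty efficient set. These $s$ iterations store at least $\phi s^3/32$ line segments in expectation. □

## 6 Conclusion

The known exponential example for the backward geometric algorithm can be enlarged by at most a factor 4. If the capacities are independent, lie in $[1,2]$ and have densities at most $\phi\le2^{\lfloor T/32\rfloor}$, the worst examples take expected time $\Theta(\phi T^5)$. Without production and holding costs, the forward algorithm has the smaller smoothed running time, by a factor of order $T$.

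Our examples use costs and demands of very different magnitudes, so they do not conflict with the much smaller running times reported in experiments. We have not determined the exact order for the forward algorithm with general unit costs, nor for capacities of unbounded ratio.

## A Proof of Lemma 3

Exponentially growing weights were used for lower bounds by Beier and Vöcking (2004), and the doubling in step 3 is the copy step of Brunsch and Röglin (2010). To keep the values in $[1,2]$, we first compare only sets of equal size.

Let $q=\max\{0,\lfloor\log_2\phi\rfloor-2\}$ and $M=5s+q$. Then $q\le s$ and $2^q\ge\phi/8$, and $2^{q+2}\le\phi$ if $q>0$. Put

$$w_i=2^{M+1}+2^i,\qquad v_i=1+u_i/\phi.$$

The $u_i$ are independent. For $i\le5s$, $u_i$ is uniform on $[0,1]$. For $l=1,\dots,q$, $u_{5s+l}$ is uniform on $[2^{l+1}-1,2^{l+1}]$. Properties 1 and 2 are immediate. A larger set is always heavier. Of two sets of equal size, the heavier one contains the largest item in which they differ. We ignore ties between values, which have probability zero.

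Call $S$ a *record* if $u(S)>u(S')$ for every lighter set $S'$ of the same size. Suppose that $S\subseteq\{1,\dots,j\}$ has $r$ elements. Its *deficit at stage* $j$ is the sum of the $r$ largest of $u_1,\dots,u_j$, minus $u(S)$.

Let $S\subseteq\{1,\dots,j-1\}$ be a record of size $r\ge1$ with deficit $\delta$ at stage $j-1$. Let $\theta$ be the $r$th largest of $u_1,\dots,u_{j-1}$. Two facts hold.

(a) The deficit of $S$ at stage $j$ is $\delta+\max\{0,u_j-\theta\}$.

(b) If $u_j>\theta+\delta$, then $S\cup\{j\}$ is a record with deficit $\delta$ at stage $j$.

The statements about deficits follow from the definition. For the record property in (b), consider a lighter set of size $r+1$. If it contains $j$, then removing $j$ leaves a set lighter than $S$, and we use that $S$ is a record. Otherwise it lies in $\{1,\dots,j-1\}$, and its $u$-value is at most $u(S)+\delta+\theta<u(S)+u_j$.

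We now grow a family of records, one item at a time. The children of $S$ at stage $j$ are chosen from $S$ and $S\cup\{j\}$, so distinct parents have distinct children.

*Step 1: items $1,\dots,4s$.* By symmetry, with probability at least $1/2$ at most $2s$ of the numbers $u_1,\dots,u_{4s}$ exceed $1/2$. Condition on such values. For each $r=3s+1,\dots,4s$, the $r$ most valuable of these items form a record with deficit 0. We start with these $s$ records.

*Step 2: items $4s+1,\dots,5s$.* We keep $S$ as a child if its new deficit is at most $1/2$. We take $S\cup\{j\}$ as a child if $u_j>\theta+\delta$. Thus every member of the family has $\delta\le1/2$. It also has $\theta\le1/2$, because its size exceeds $3s$ and at most $3s$ of the numbers drawn so far exceed $1/2$.

Let $\psi$ be a continuous function on $[0,1/2]$. Given $u_1,\dots,u_{j-1}$, the expected sum of $\psi$ over the deficits of the children of $S$ is, by (a) and (b),

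$$\theta\,\psi(\delta)+\int_\delta^{1/2}\psi(y)\,dy+(1-\theta-\delta)\,\psi(\delta).$$

This does not depend on $\theta$. It equals

$$(H\psi)(\delta):=(1-\delta)\psi(\delta)+\int_\delta^{1/2}\psi(y)\,dy.$$

Evaluating at 0, and exchanging the order of integration, we find

$$(H\psi)(0)=\psi(0)+\int_0^{1/2}\psi,\qquad\int_0^{1/2}H\psi=\int_0^{1/2}\psi.$$

By repeated conditioning, each initial record has $(H^s1)(0)=1+s/2$ descendants in expectation after these $s$ items.

*Step 3: items $5s+1,\dots,5s+q$.* We show by induction that all deficits are at most $2^{l+1}-2$ just before item $j=5s+l$. This holds for $l=1$. Every member has more than $q$ elements, so $\theta\le1$. Hence $u_j>2^{l+1}-1\ge\theta+\delta$, and we can take both $S$ and $S\cup\{j\}$ as children. By (a) and (b), their deficits are at most $2^{l+1}-2+2^{l+1}=2^{l+2}-2$. So the family doubles $q$ times.

All final deficits are less than $\phi$. Indeed, they are at most $1/2$ if $q=0$ and at most $2^{q+2}-2$ otherwise. Let $S$ be a final member, with size $r$ and deficit $\delta$. Every set $S'$ with fewer elements satisfies

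$$v(S')\le r-1+\frac{u(S)+\delta}{\phi}<v(S).$$

Since $S$ is also a record, it is efficient. The expected number of non-empty efficient sets is therefore at least

$$\frac12\cdot s\cdot\frac s2\cdot2^q\ge\frac{\phi s^2}{32}.\qquad\square$$
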